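# Small-Coefficient Arc Formulations of the Asymmetric Traveling Salesman Problem with Time Windows Need Almost n! Inequalities in the Worst Case

Claude

*Autonomous unpublished manuscript*

Ascheuer, Fischetti, and Grötschel modeled the asymmetric traveling salesman problem with time windows by forbidding infeasible paths, using only arc variables and no "big M" terms. They also strengthened these constraints in several ways. We ask how much any such strengthening can shorten the model. If the coefficients are integers bounded by a fixed polynomial in the number $n$ of nodes, the worst-case number of inequalities needed to exclude all infeasible Hamiltonian paths lies between $n!\,2^{-O(\sqrt n\log n)}$ and $n!\,2^{-\Omega(\sqrt n)}$. The lower bound holds with a single time window and under the triangle inequality. The upper bound is attained with 0/1 coefficients. We also relate the size of the model to the largest finite deadline $T$. For coefficients bounded by $M\le 2^{\sqrt n}$ and $R=T/(M+n)$, the worst-case number of inequalities is $2^{O(n)}$ if $R$ is bounded, and it is $\min\{R,n\}^{\Theta(n)}$ once $R$ and $n$ exceed an absolute constant.

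**Keywords:** asymmetric traveling salesman problem; time windows; infeasible path constraints; relaxation complexity; bounded coefficients

## 1. INTRODUCTION

An instance of the *asymmetric traveling salesman problem with time windows* (*ATSP-TW*) is given by a complete digraph $G=(V,A)$ on $n$ nodes. Each arc $(i,j)$ has a *cost* $c_{ij}$ and an integer *delay* $\vartheta_{ij}\ge0$, which comprises the processing time of $i$ and the setup time from $i$ to $j$. Each node $i$ has a *time window* $[r_i,d_i]$, where $0\le r_i\le d_i$ are integers and $d_i=+\infty$ is allowed. A Hamiltonian path is *feasible* if every node can be started within its window, waiting being permitted. One looks for a cheapest feasible Hamiltonian path.

The usual integer programming model has a time variable for each node and links it to the arc variables through "big M" constraints; see Desrochers and Laporte [7]. Other models, such as that of Dash et al. [6], split the arc variables according to time. Ascheuer, Fischetti, and Grötschel [1] dispensed with both additional variables and large coefficients. They add to the Hamiltonian path constraints the inequalities

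$$x(P)\le |P|-1\qquad\text{for all infeasible paths }P. \tag{1.1}$$

They then strengthen (1.1) to tournament constraints, to generalized tournament constraints that forbid many paths at once, and to several other classes. These have 0/1 coefficients, and each step of their V-lifting procedure raises a coefficient by at most one. The model is the basis of the branch-and-cut algorithm in [2].

At most $n!$ of the constraints (1.1) are needed, one for each infeasible Hamiltonian path. Subtours, in contrast, can be excluded by $2^{O(n)}$ inequalities with 0/1 coefficients, and so can violated precedences (Balas et al. [3]). It is natural to ask whether a sufficiently good strengthening of (1.1) achieves the same for time windows.

The least number of inequalities in a formulation without additional variables was studied by Jeroslow [12] and by Kaibel and Weltge [13], who proved that it is $2^{\Theta(n)}$ for the ATSP. Bounded coefficients were considered by Hojny et al. [11] and by Hojny [9, 10]. The closest result to ours is in [9]: some knapsack sets need exponentially many inequalities or exponentially large coefficients. These results do not settle our question. A knapsack set on $O(n)$ items never needs more than $2^{O(n)}$ inequalities. The method of [13] ignores the size of the coefficients, and with unrestricted coefficients $2^{O(n)}$ inequalities suffice for the ATSP-TW.

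In this paper, we show that the answer is negative and that (1.1) is nearly as short as possible. Let $\rho(n,M)$ be the worst-case number of inequalities, with integer coefficients of absolute value at most $M$, that must be added to the Hamiltonian path constraints. We prove that, for all large $n$ and all $M\ge1$,

$$n!\,\exp\!\Big(-C\sqrt{n\,\log n\,\log (nM)}\Big)\ \le\ \rho(n,M)\ \le\ n!\,2^{-\sqrt n/2}, \tag{1.2}$$

where $C$ is an absolute constant. For polynomially bounded $M$, the best saving over $n!$ that can be guaranteed is therefore a factor $\exp(n^{1/2+o(1)})$. For $M=n^{o(n)}$, one still needs $(n!)^{1-o(1)}$ inequalities. The lower bound holds in the special case analyzed in [1, Section 3], where only one time window is active and the triangle inequality is satisfied.

We also determine how large the coefficients must be before a model of size $2^{O(n)}$ exists. Let $\rho(n,T,M)$ be defined like $\rho(n,M)$ for instances whose finite deadlines are at most $T$, and put $R:=T/(M+n)$. Then $\rho(n,T,M)=2^{O(n)}$ for bounded $R$. If $M\le2^{\sqrt n}$ and $\min\{R,n\}$ exceeds an absolute constant, then

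$$\rho(n,T,M)=\min\{R,n\}^{\Theta(n)}. \tag{1.3}$$

The lower bound in (1.3) holds even if no delay exceeds $T/n$. Thus it is the time horizon, and not the size of the individual delays, that the coefficients have to match.

Section 2 fixes the notation. The bounds (1.2) are proved in Section 3, along with a consequence for branch-and-cut algorithms. Section 4 proves (1.3), and Section 5 lists what remains open.

## 2. NOTATION AND MODELING

We identify a path with its arc set and with its characteristic vector $x\in\{0,1\}^A$. Its *length* is $\vartheta x$. For $D\subseteq A$, we write $x(D):=\sum_{(i,j)\in D}x_{ij}$. The *support* of a set $S$ of paths is the set of arcs used by at least one of them, and $\dim S$ is the dimension of the affine hull of $S$. We put $[k]:=\{1,\dots,k\}$. Logarithms are natural unless a base is shown, and $n\ge2$ throughout.

For distinct nodes $u,v$, a Hamiltonian path is *$(u,v)$-late* if $u$ precedes $v$ and the subpath from $u$ to $v$ is longer than $d_v-r_u$. The earliest starting time of $v$ is the maximum, over $u=v$ and all $u$ preceding $v$, of $r_u$ plus the length of that subpath. Hence a Hamiltonian path is infeasible if and only if it is $(u,v)$-late for some pair $(u,v)$.

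Let $M$ be a positive integer. An *$M$-inequality* is an inequality $ax\le b$ with $a\in\{-M,\dots,M\}^A$ and an arbitrary integer $b$. It *cuts off* $x$ if $ax>b$, and it is *valid* if it cuts off no feasible Hamiltonian path. An *$M$-formulation* of an instance is a set of valid $M$-inequalities that together cut off all infeasible Hamiltonian paths.

Thus $\rho(n,M)$ is the maximum, over all instances on $n$ nodes, of the least size of an $M$-formulation. For a positive integer $T$, the number $\rho(n,T,M)$ is the same maximum over the instances with all finite deadlines at most $T$. Constraints satisfied by all Hamiltonian paths are not counted and may have arbitrary coefficients. By (1.1),

$$\rho(n,T,M)\le\rho(n,M)\le n!. \tag{2.1}$$

The definition also covers real coefficients used with a feasibility tolerance. Let $ax\le b$ be valid with $|a_{ij}|\le1$ for all arcs, and let $M=\lceil n/\varepsilon\rceil$. Then $\sum\lfloor Ma_{ij}\rfloor x_{ij}\le\lfloor Mb\rfloor$ is a valid $M$-inequality, and it cuts off every Hamiltonian path with $ax\ge b+\varepsilon$.

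All our lower bounds use *one-window instances*. In these, all release dates are zero, only node 1 has a finite deadline, and all delays lie in an interval $[W,2W]$. Such delays satisfy the triangle inequality. A Hamiltonian path is then feasible if and only if it reaches node 1 by time $d_1$. In particular, every Hamiltonian path starting at node 1 is feasible.

## 3. FORMULATIONS WITH SMALL COEFFICIENTS

### 3.1. The Lower Bound

In a one-window instance, call a Hamiltonian path *critical* if it ends at node 1 and has length exactly $d_1+1$. We show that, for random delays, no valid $M$-inequality cuts off many critical paths.

Among the paths ending at node 1 that a valid inequality cuts off, the critical ones are shortest. Our first lemma says that high-dimensional ties for the shortest member of a fixed family are unlikely. It is a variant of the isolation lemma of Mulmuley et al. [16]. Related estimates are due to Beier and Vöcking [4], for solutions that barely violate a random constraint, and to Röglin and Teng [17], for several near-optimal solutions.

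**Lemma (3.1).** *Let $\emptyset\ne F\subseteq\{0,1\}^A$, and let the delays be independent and uniformly distributed on a set of $W$ integers. For every $p\ge1$, the set of minimizers of $\vartheta x$ over $F$ has dimension at least $p$ with probability at most $(|A|/W)^p$.*

**Proof.** If the set of minimizers has dimension at least $p$, then its projection onto some set $J$ of $p$ coordinates is full-dimensional. Fix $J$ and the delays outside $J$. Let $Z\subseteq\{0,1\}^J$ be the projection of $F$. For $z\in Z$, let $f(z)$ be the least total delay outside $J$ of a member of $F$ that projects onto $z$.

For $u\in\mathbb R^J$, consider the affine function

$$g_u(z):=\min_{z'\in Z}\{f(z')+uz'\}-uz .$$

We have $g_u\le f$ on $Z$. Equality holds exactly at the projections of the minimizers obtained when the delays on $J$ equal $u$. Let $Q_u$ be the convex hull of these points.

For $u'\ne u$, we get $g_u\ge g_{u'}$ on $Q_u$ and $g_{u'}\ge g_u$ on $Q_{u'}$. Hence $Q_u\cap Q_{u'}$ lies in the hyperplane $g_u=g_{u'}$. A full-dimensional 0/1 polytope in $\mathbb R^J$ has volume at least $1/p!$, and all $Q_u$ lie in the unit cube. So $Q_u$ is full-dimensional for at most $p!$ vectors $u$. The probability in question is therefore at most $\binom{|A|}{p}\,p!\,W^{-p}\le(|A|/W)^p$. ∎

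There are at least $(2M+1)^{|A|}$ inequalities to consider, too many for a direct union bound to give (1.2). The next lemma allows us to look at only a few of their coefficients.

**Lemma (3.2).** *Let $\kappa\in[n]$. Every set $S$ of more than $2n^{2\kappa}$ Hamiltonian paths has a subset of some dimension $p>\kappa$ whose support has at most $np/\kappa$ arcs.*

**Proof.** Suppose that no such subset exists. We show by induction on $p\ge\kappa$ that every $S'\subseteq S$ with $\dim S'\le p$ satisfies $|S'|\le2^\kappa\binom p\kappa$. For $p=\kappa$ this holds because $S'$ projects injectively onto at most $\kappa$ coordinates.

Now let $\dim S'=p>\kappa$. The support of $S'$ has more than $np/\kappa$ arcs, and each path has fewer than $n$. So some arc $(i,j)$ of the support is used by at most a fraction $\kappa/p$ of $S'$. The other members of $S'$ lie in the hyperplane $x_{ij}=0$, which does not contain $S'$. They thus form a set of dimension at most $p-1$, and

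$$|S'|\le\frac p{p-\kappa}\,2^\kappa\binom{p-1}\kappa=2^\kappa\binom p\kappa .$$

Taking $p=n^2$ gives $|S|\le2^\kappa n^{2\kappa}/\kappa!\le2n^{2\kappa}$, a contradiction. ∎

A *subproblem* is the set of Hamiltonian paths obtained by fixing some variables, possibly none, to 0 or 1. An inequality is valid for a subproblem if it cuts off none of its feasible paths.

**Theorem (3.3).** *Let $\kappa\in[n]$ and $B:=3n^2M$, and let $W\ge B^{n/\kappa+2}$ be an integer. Choose the delays of a one-window instance independently and uniformly from $\{W+1,\dots,2W\}$. With probability at least $1-n^{-2}$, the following holds for every deadline $d_1$ and every subproblem: each $M$-inequality valid for the subproblem cuts off at most $2n^{2\kappa}$ of its critical paths.*

**Proof.** For $E\subseteq A$ and an $M$-inequality $ax\le b$, let $F(E,a,b)$ be the set of Hamiltonian paths that end at node 1, use only arcs of $E$, and satisfy $ax>b$. These families do not depend on the delays.

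For $m\ge1$, there are at most $B^{m+1}$ distinct nonempty families with $|E|\le m$. Indeed, $E$ and the coefficients on $E$ are described by a list of $\lfloor m\rfloor$ pairs (arc, coefficient), with repetitions allowed. Given this list, $ax$ takes at most $2(n-1)M+1\le B$ values, so at most $B$ choices of $b$ need to be distinguished.

Call the delays *bad* if, for some $p>\kappa$ and some family with $|E|\le np/\kappa$, the shortest members of the family form a set of dimension at least $p$. By Lemma 3.1, this has probability at most

$$\sum_{p>\kappa}B^{np/\kappa+1}\Big(\frac BW\Big)^p\le\sum_{p\ge2}B^{1-p}=\frac1{B-1}\le n^{-2}.$$

Suppose now that $ax\le b$ is valid for a subproblem and cuts off more than $2n^{2\kappa}$ of its critical paths. Lemma 3.2 gives a set $S'$ of these paths with dimension $p>\kappa$ and support $E$, where $|E|\le np/\kappa$.

Every $x\in F(E,a,b)$ belongs to the subproblem. An arc fixed to 0 is not in $E$. An arc $(i,j)$ fixed to 1 has $i\ne1$ and is the only arc of $E$ leaving $i$, so $x$ uses it. Since $x$ is cut off, it is infeasible, and its length is at least $d_1+1$. Thus $S'$ consists of shortest members of $F(E,a,b)$, and the delays are bad. ∎

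**Theorem (3.4).** *Let $n\ge2$ and $M\ge1$.*

*(a) Let $\kappa\in[n]$ and $W:=\lceil(3n^2M)^{n/\kappa+2}\rceil$. There is a one-window instance with delays at most $2W$ for which every $M$-formulation has at least $n!/(2n^{2\kappa+2}W)$ inequalities.*

*(b) There is a one-window instance for which every $M$-formulation has at least $n!\,\exp\big(-C\sqrt{n\log n\log(nM)}\big)$ inequalities, where $C$ is an absolute constant.*

**Proof.** (a) Fix delays with the property in Theorem 3.3. The $(n-1)!$ Hamiltonian paths ending at node 1 have at most $nW$ different lengths. Choose $d_1$ so that $d_1+1$ is a most frequent one. Then there are at least $n!/(n^2W)$ critical paths, and each valid $M$-inequality cuts off at most $2n^{2\kappa}$ of them.

(b) Let $B=3n^2M$, so that $\log B\le4\log(nM)$. If $\log B\le n\log n$, apply (a) with $\kappa:=\lceil\sqrt{n\log B/\log n}\,\rceil\le n$. Each of $\kappa\log n$, $(n/\kappa)\log B$, and $\log B$ is $O(\sqrt{n\log n\log B})$, and the claim follows. If $\log B>n\log n$, the claimed bound is at most 1 for $C\ge2$, and any instance from (a) will do. ∎

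For polynomially bounded $M$, the delays in (b) have $O(\sqrt n\log n)$ bits. Polynomially bounded delays give almost as much. For fixed $0<\varepsilon<1$, part (a) with $\kappa=\lceil\varepsilon n/3\rceil$ has $W=n^{O(1)}$ and yields at least $(n!)^{1-\varepsilon}$ inequalities for large $n$.

A cutting plane algorithm generates only part of a formulation, so one may hope that it escapes these bounds. Consider a branch-and-cut algorithm with the following properties. It branches by fixing arc variables. Apart from constraints satisfied by all Hamiltonian paths, it uses only $M$-inequalities, called *cuts*. Each cut is attached to a subproblem for which it is valid, and may be used in that subproblem and its descendants. A leaf is closed only if its linear program is infeasible or has value at least the optimum of the instance.

**Corollary (3.5).** *For the instances of Theorem 3.4 and suitable nonnegative costs, the stated lower bounds also hold for the number of cuts generated by any such algorithm.*

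**Proof.** Put $c_{ij}:=2W-\vartheta_{ij}$ for $i\ne1$, and $c_{1j}:=nW$. A Hamiltonian path $x$ ending at node 1 costs $2W(n-1)-\vartheta x<nW$, and any other Hamiltonian path costs at least $nW$. Hence every critical path is cheaper than every feasible path.

Each critical path belongs to the subproblem of some leaf. Since that leaf is closed, the path violates a cut attached to the leaf or to one of its ancestors. By Theorem 3.3, one cut accounts for at most $2n^{2\kappa}$ critical paths. ∎

### 3.2. The Upper Bound

We next show that a factor $2^{\Omega(\sqrt n)}$ can be saved for every instance, with any number of windows and without the triangle inequality. We use only inequalities $x(D)\le n-2$, where $D$ is an arc set that contains no feasible Hamiltonian path.

Two perfect matchings of the complete bipartite graph $K_{\ell,\ell}$ are *adjacent* if their symmetric difference is a single cycle. Their union then contains no third perfect matching.

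**Theorem (3.6)** (Kane, Lovett, and Rao [14, Theorem 1.8]). *Every set of more than $4\,\ell!\,2^{-\ell/2}$ perfect matchings of $K_{\ell,\ell}$ contains two adjacent ones.*

**Theorem (3.7).** *For all sufficiently large $n$, every instance on $n$ nodes has a 1-formulation consisting of at most $n!\,2^{-\sqrt n/2}$ inequalities of the form $x(D)\le n-2$.*

**Proof.** Put $k:=\lfloor\sqrt{n/3}\rfloor-2$, $\ell:=3k$, $N:=(\ell-1)!$, and $q:=2^k$. Then $q$ divides $N$, and $(k+2)\ell\le n-1$. We fix a pair $(u,v)$ and cut off the $(u,v)$-late paths.

Split the first $(k+2)\ell$ arcs of a Hamiltonian path into $k+2$ consecutive segments of $\ell$ arcs each. At least $k$ segments have neither $u$ nor $v$ as an interior node. Call the first $k$ of them *free*. Two paths are equivalent if one arises from the other by reordering the interior nodes within each free segment. Each free segment has $N$ such *routings*, so each equivalence class has $N^k$ members.

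Fix a class. The positions of $u$ and $v$ are the same for all its members, and each free segment lies either entirely between these positions or entirely outside. Hence a $(u,v)$-late path stays $(u,v)$-late when a routing is replaced by one that is at least as long.

Consider a free segment from $s$ to $s'$ with interior $U$. Each routing is a perfect matching between the $\ell$ tails $U\cup\{s\}$ and the $\ell$ heads $U\cup\{s'\}$. Sort the routings by length and split the list into $q$ consecutive *groups* of equal size. Within each group, remove pairs of adjacent routings as long as possible. By Theorem 3.6, the total number of routings left over is at most

$$q\cdot4\ell N2^{-\ell/2}=12k\,2^{-k/2}N\le N/k$$

for large $n$. Call the removed pairs and the leftover singletons *cells*. There are at most $(1+1/k)N/2$ cells for each free segment. So the class is partitioned into at most $3\cdot2^{-k}N^k$ products of cells.

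Let $D$ be the support of one such product. We claim that every Hamiltonian path $x\subseteq D$ belongs to the product. The common last node of the class has no leaving arc in $D$, so every other node has a successor in $x$. Outside the free segments this successor is forced. In a free segment, $x$ matches $U\cup\{s\}$ to $U\cup\{s'\}$ within the union of the routings of the cell. It therefore uses one of these routings, which proves the claim. Thus $x(D)\le n-2$ cuts off exactly the members of the product.

A choice of one group for each free segment is a *box*, indexed by some $\beta\in[q]^k$. Call a box *mixed* if some but not all of its paths are $(u,v)$-late. If box $\beta$ contains a $(u,v)$-late path, then all paths in the boxes $\beta+t(1,\dots,1)$, $t\ge1$, are $(u,v)$-late. So each line in direction $(1,\dots,1)$ contains at most one mixed box. At most $kq^{k-1}$ such lines meet $[q]^k$, and hence the mixed boxes contain at most $k2^{-k}N^k$ paths.

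Cut off each $(u,v)$-late path in a mixed box by its own inequality (1.1). Every other $(u,v)$-late path lies in a product of cells whose members are all $(u,v)$-late, and we use one inequality for each such product. Summing over all classes and all pairs $(u,v)$ gives at most $n^2(k+3)2^{-k}n!$ inequalities. Since $1/\sqrt3>1/2$, the theorem follows. ∎

Theorems 3.4(b) and 3.7 together prove (1.2).

## 4. COEFFICIENTS AND THE TIME HORIZON

In this section, all finite deadlines are at most $T$, and $R=T/(M+n)$.

### 4.1. The Upper Bound

The inequalities below prescribe the delay leaving each node of a subpath up to a rounding error. The "big M" term then only has to dominate the sum of these errors.

**Theorem (4.1).** *For all $n$, $T$, and $M$, we have $\rho(n,T,M)\le n^2\big(50(1+R)\big)^n$.*

**Proof.** Replacing every delay larger than $T$ by $T+1$ does not affect feasibility. After this change, every infeasible Hamiltonian path is $(u,v)$-late for a pair whose subpath has length at most $2T+1$. To see this, take a late pair whose subpath has the fewest arcs. Without its first arc, this subpath has length at most $T$.

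Put $L:=\lceil M/(n+1)\rceil$ and $K:=n(L-1)+1$. Let $\eta_{ij}\in\{0,\dots,L-1\}$ be the remainder of $\vartheta_{ij}$ modulo $L$. Choose a set $U\subseteq V$, distinct nodes $u,v\in U$ with $d_v$ finite, and nonnegative integers $z_i$, $i\in U\setminus\{v\}$, with sum at most $Z:=(2T+1)/L$. Define

$$D:=\{(i,j)\in A\mid i\in U\setminus\{v\},\ j\in U\setminus\{u\},\ \lfloor\vartheta_{ij}/L\rfloor=z_i\}$$

and $\beta:=\max\{-1,\ d_v-r_u-L\sum_iz_i\}$. Consider the inequality

$$\sum_{(i,j)\in D}\eta_{ij}x_{ij}\le\beta+K\big(|U|-1-x(D)\big). \tag{4.2}$$

Its nonzero coefficients are $\eta_{ij}+K\le(n+1)(L-1)+1\le M$.

Every Hamiltonian path $x$ has $x(D)\le|U|-1$. If $x(D)<|U|-1$, the right-hand side of (4.2) is at least $n(L-1)$, so (4.2) holds. If $x(D)=|U|-1$, the arcs of $x$ in $D$ form a subpath from $u$ to $v$ of length $L\sum_iz_i+\sum_D\eta_{ij}x_{ij}$. In that case (4.2) is violated exactly when $x$ is $(u,v)$-late. Hence the inequalities (4.2) form an $M$-formulation.

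Their number is at most $n^22^n\binom{\lfloor Z\rfloor+n}{n}\le n^2\big(2e(1+Z/n)\big)^n$. Finally, $nL\ge\max\{n,M/2\}\ge(M+n)/3$ gives $Z/n\le9R$. ∎

### 4.2. The Lower Bound

Theorem 3.3 requires the delays to be much larger than $M$. Here they may be much smaller, and we need a different argument. We show that an inequality cutting off too many paths is violated by more than $2M$ at some Hamiltonian path. This is impossible, because a single arc exchange makes any Hamiltonian path of a one-window instance feasible.

Throughout this subsection, $M\le2^{\sqrt n}$ and $\min\{R,n\}$ exceeds a sufficiently large absolute constant. Define

$$\ell:=\big\lfloor\min\{R,n\}^{1/12}\big\rfloor,\quad k:=\Big\lfloor\frac{n-1}{2\ell}\Big\rfloor,\quad p:=\Big\lceil\frac k\ell\Big\rceil,\quad h:=\Big\lceil\frac{16M}p\Big\rceil,\quad W:=\ell^9h .$$

Then $n/3\le k\ell\le n/2$ and $k/\ell\le p\le2k/\ell$. Moreover, $p\ge n/(3\ell^2)\ge n^{5/6}/3$, while $\log h\le\log W=O(\sqrt n)$. We also have

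$$2nW\le2\ell^9n+96\,\ell^{11}M\le\ell^{12}(M+n)\le T. \tag{4.3}$$

We first choose weights with many subset sums. The proof uses a growth argument of the kind introduced by Erdős and Heilbronn [8].

**Lemma (4.4).** *There are $\gamma_1,\dots,\gamma_k\in[\ell^7h]$ with the following property. For every $J\subseteq[k]$ with $|J|=p$ and all multipliers $\mu_t\in[\ell^2]$, the numbers $\mu_t\gamma_t$, $t\in J$, have more than $2M$ distinct subset sums.*

**Proof.** Let $\Sigma$ be a finite nonempty set of integers, and put $m:=\min\{|\Sigma|,h\}$. Call a positive integer $g$ *poor* for $\Sigma$ if $|(\Sigma+g)\setminus\Sigma|<m/2$. Fewer than $h$ integers are poor. Indeed, take any $h$ distinct positive integers $g$. If $z$ is the $i$th largest element of $\Sigma$, then $z+g\notin\Sigma$ for at least $h-i+1$ of them. Summing over $i\le m$ shows that the average of $|(\Sigma+g)\setminus\Sigma|$ is at least $m/2$.

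Choose the $\gamma_t$ independently and uniformly from $[\ell^7h]$. Fix $J$ and the multipliers, and build the set $\Sigma$ of subset sums by inserting the numbers $\mu_t\gamma_t$ one at a time, starting from $\{0\}$. Given the earlier steps, the next number is poor for the current set with probability less than $\ell^{-7}$. So the probability of at least $p/2$ poor steps is at most $2^p\ell^{-7p/2}$.

There are at most $\binom kp\ell^{2p}\le(e\ell^3)^p$ choices of $J$ and the multipliers. Since $2e\ell^{-1/2}<1$, some $\gamma_1,\dots,\gamma_k$ give more than $p/2$ steps that are not poor for every such choice.

While $|\Sigma|<h$, a step that is not poor multiplies $|\Sigma|$ by at least $3/2$. This happens at most $1+\log_{3/2}h\le p/4$ times. Each later step that is not poor adds at least $h/2$ sums. In the end, $|\Sigma|>ph/8\ge2M$. ∎

A set of permutations of $[\ell]$ is *reverse-free* if it has no two members $\sigma,\tau$ with $\sigma(i)=\tau(i')$ and $\sigma(i')=\tau(i)$ for some $i\ne i'$.

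**Theorem (4.5)** (Cibulka [5]). *A reverse-free set of permutations of $[\ell]$ has at most $\ell^{\ell/2}2^{O(\ell)}$ members.*

Consider tuples $\pi=(\pi_1,\dots,\pi_k)$ of permutations of $[\ell]$. A *switch* in block $t\in[k]$ consists of two positions $i<i'$ and two values $j<j'$. The tuple $\pi$ *sets* the switch to 1 if $(\pi_t(i),\pi_t(i'))=(j,j')$, and to 0 if $(\pi_t(i),\pi_t(i'))=(j',j)$. Otherwise it does not set the switch. A set $S$ of tuples *shatters* a collection of switches if these lie in distinct blocks and each of their 0/1 settings is realized by a member of $S$.

The next proof counts shattered collections, as in Pajor's proof of the Sauer–Shelah lemma and in Mendelson and Vershynin [15].

**Lemma (4.6).** *If $S$ shatters no collection of $p$ switches, then $|S|\le\ell^{k\ell/2}2^{O(k\ell)}$.*

**Proof.** Let $\varphi(S)$ be the number of collections shattered by $S$, including the empty collection if $S\ne\emptyset$. Let $\alpha$ be the largest size of a reverse-free set, and put $\lambda:=\log_2\ell!$. We show by induction on the number $k$ of blocks that every set $S$ of tuples satisfies

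$$|S|\le(\alpha+1)^k\varphi(S)^\lambda. \tag{4.7}$$

This is clear if there are no blocks. Otherwise, let $S_\sigma$ be the set of all $(\pi_2,\dots,\pi_k)$ with $(\sigma,\pi_2,\dots,\pi_k)\in S$. Every collection shattered by $S_\sigma$ is shattered by $S$, so $\varphi(S_\sigma)\le\varphi(S)$.

Suppose that $\sigma$ and $\tau$ set some switch of block 1 to opposite values. A collection shattered by both $S_\sigma$ and $S_\tau$ is still shattered by $S$ after this switch is added. Hence $\varphi(S_\sigma)+\varphi(S_\tau)\le\varphi(S)$. It follows that the permutations $\sigma$ with $\varphi(S_\sigma)>\varphi(S)/2$ form a reverse-free set. By induction,

$$|S|=\sum_\sigma|S_\sigma|\le(\alpha+1)^{k-1}\Big(\alpha\,\varphi(S)^\lambda+\ell!\,\big(\varphi(S)/2\big)^\lambda\Big)=(\alpha+1)^k\varphi(S)^\lambda ,$$

which proves (4.7).

There are at most $k\ell^4$ switches. Under the assumption of the lemma, every shattered collection has fewer than $p$ members. So $\varphi(S)\le(ek\ell^4/p)^p\le(e\ell^5)^p$, and $\varphi(S)^\lambda\le2^{O(k\log^2\ell)}$. The claim now follows from (4.7) and Theorem 4.5. ∎

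**Theorem (4.8).** *There is an absolute constant $R_0$ with the following property. If $M\le2^{\sqrt n}$ and $\min\{R,n\}\ge R_0$, then there is a one-window instance with $d_1\le T$ and all delays at most $T/n$ for which every $M$-formulation has at least $\min\{R,n\}^{n/120}$ inequalities.*

**Proof.** Choose $2k\ell$ distinct nodes $s_{t,i}$ and $v_{t,j}$ other than node 1, where $t\in[k]$ and $i,j\in[\ell]$. With the weights of Lemma 4.4, give the arc $(s_{t,i},v_{t,j})$ the delay $W+\gamma_t\,ij$. Give all other arcs the delay $W$. All delays lie in $[W,2W]$, and $2W\le T/n$ by (4.3).

For a tuple $\pi$, let $x(\pi)$ be the Hamiltonian path

$$\big(s_{1,1},v_{1,\pi_1(1)},\ s_{1,2},v_{1,\pi_1(2)},\ \dots,\ s_{k,\ell},v_{k,\pi_k(\ell)},\ 1,\ \dots\big),$$

in which any remaining nodes follow node 1 in a fixed order. This path reaches node 1 at time $2k\ell W+w(\pi)$, where

$$w(\pi):=\sum_{t,i}\gamma_t\,i\,\pi_t(i)\le k\ell W .$$

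Choose $d_1$ so that $d_1+1$ is a most frequent arrival time, and call $\pi$ *tight* if it has this arrival time. Then $d_1\le3k\ell W\le T$, and there are at least $(\ell!)^k/(nW)$ tight tuples. Their paths are all infeasible.

Let $ax\le b$ be a valid $M$-inequality. Delete from $x(\pi)$ the arc entering node 1, and add the arc from its last node to its first. The result is a Hamiltonian path starting at node 1, which is feasible. Therefore

$$a\,x(\pi)\le b+2M\qquad\text{for every tuple }\pi. \tag{4.9}$$

Let $S$ be the set of tight tuples whose paths are cut off by $ax\le b$. We claim that $S$ shatters no collection of $p$ switches.

Suppose that it does, and let $I$ be the set of the $2p$ positions $(t,i)$ involved. Changing a switch from 0 to 1 increases the contribution of $I$ to $w$ by $\gamma_t(i'-i)(j'-j)$. By Lemma 4.4, there are $\pi^0,\dots,\pi^{2M}\in S$ that set all $p$ switches and for which this contribution is strictly increasing.

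Let $\pi^{m,m'}$ agree with $\pi^m$ on $I$ and with $\pi^{m'}$ elsewhere. This is again a tuple of permutations, because in each block all the $\pi^m$ place the same set of values on $I$. The two arcs at a node $v_{t,j}$ are determined by its position. Hence there are integers $f_m$ and $g_{m'}$ with

$$a\,x(\pi^{m,m'})=f_m+g_{m'}\qquad\text{for all }m,m'.$$

The path $x(\pi^{m-1,m})$ reaches node 1 earlier than $x(\pi^m)$ does, so it is feasible. The path $x(\pi^m)$ is cut off. Thus $f_{m-1}+g_m\le b<f_m+g_m$, which gives $f_m\ge f_{m-1}+1$ for $m=1,\dots,2M$. But then

$$a\,x(\pi^{2M,0})=f_{2M}+g_0\ge2M+f_0+g_0>b+2M,$$

contradicting (4.9). This proves the claim.

By Lemma 4.6, the number of inequalities in an $M$-formulation is at least

$$\frac{(\ell!)^k}{nW\,\ell^{k\ell/2}\,2^{O(k\ell)}}\ \ge\ \ell^{k\ell/2}\,2^{-O(k\ell)}\ \ge\ \ell^{k\ell/3}\ \ge\ \ell^{n/9},$$

provided that $R_0$ is large enough. For such $R_0$ we also have $\ell\ge\min\{R,n\}^{1/13}$, and the theorem follows. ∎

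Theorems 4.1 and 4.8, together with (2.1), prove (1.3). As an example, take $T=n^3$ and $M=\lceil n^{3-\varepsilon}\rceil$ for a fixed $0<\varepsilon<1$. The coefficients may then exceed every delay of the instance by a factor $n^{1-\varepsilon}$, and still $n^{\Omega(\varepsilon n)}$ inequalities are needed.

## 5. CONCLUSIONS

The model of [1] avoids both additional variables and large coefficients. We showed that, in the worst case, every model with these two properties has almost as many constraints as there are Hamiltonian paths. With polynomially bounded coefficients, a factor $2^{\Omega(\sqrt n)}$ can always be saved, but for some instances with a single window no more than a factor $2^{O(\sqrt n\log n)}$. For $M\le2^{\sqrt n}$, formulations of size $2^{O(n)}$ exist for all instances with finite deadlines at most $T$ if and only if $T=O(M+n)$. These are worst-case statements, and they do not conflict with the good computational results reported in [2].

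Two gaps remain. For polynomially bounded $M$, the exponents of the savings in (1.2) differ by a factor of order $\log n$, and we do not know which side is closer to the truth. In (1.3), the constant in the exponent is not determined, and we made no attempt to optimize the value $1/120$. Both lower bounds also rely on a random choice of the delays, and explicit instances would be of interest.
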